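# Optimal Multiple Testing Below the All-or-Nothing Threshold in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression with $p$ predictors and $s$ rare and weak signals has a critical sample size, of order $s\log p$, below which no positive fraction of the signals can be recovered. We ask how many signals can still be discovered there when the false discovery rate is controlled. For Gaussian designs with sparse correlations and any bounded signal distribution, we determine the largest expected number of true discoveries up to a factor $1+o(1)$. This number can grow as a power of $p$. When it does, it is attained by the Benjamini–Hochberg method applied to the marginal correlations. Below the threshold, therefore, no method of any computational cost gains to first order from fitting the predictors jointly. As a consequence, we obtain the sharp sample size for naming a single relevant predictor.

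## 1 Introduction

Many studies measure far more predictors than subjects and expect only a few of the predictors to matter. We consider the model
$$Y=X\beta+\epsilon,\qquad \epsilon\sim N(0,I_n),\tag{1}$$
where $X$ has columns $X_1,\dots,X_p$, and we test the hypotheses $H_j:\beta_j=0$. Write $\theta_j=1(\beta_j\neq0)$, and let $\delta_j=1$ if $H_j$ is rejected and $\delta_j=0$ otherwise. The expected numbers of signals, true positives and false positives are
$$s=E\sum_j\theta_j,\qquad \mathrm{ATP}=E\sum_j\theta_j\delta_j,\qquad \mathrm{AFP}=E\sum_j(1-\theta_j)\delta_j .$$
The marginal false discovery and non-discovery rates are
$$\mathrm{mFDR}=\frac{\mathrm{AFP}}{\mathrm{ATP}+\mathrm{AFP}},\qquad \mathrm{mFNR}=\frac{s-\mathrm{ATP}}{p-\mathrm{ATP}-\mathrm{AFP}} .$$

In the rare/weak model, $s=p^{1-\vartheta}$ and the signals have size about $\sqrt{2r\log p}$. Ji and Jin (2012) and Jin, Zhang and Zhang (2014) found the optimal Hamming error in this model. Ji and Zhao (2014) introduced the UPT method and obtained the optimal mFNR exponent $\vartheta+(\sqrt r-\sqrt\vartheta)^2$ under mFDR control. Ke, Liu and Ma (2020) computed the error exponents of knockoff methods. The theory of UPT requires $n=p^{\varphi}$ with $\varphi>1-\vartheta$, which makes the interference among the signals negligible. It leaves out the boundary case $n\asymp s\log p$, although the simulations of Ji and Zhao have $n/(2s\log p)\approx0.83$.

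On this boundary, recovery undergoes the "all-or-nothing" transition predicted by Gamarnik and Zadik (2022). For independent predictors, Reeves, Xu and Zadik (2019) proved it when $\vartheta>1/2$ and the signal-to-noise ratio is large. Luneau, Barbier and Macris (2020) treated $\vartheta<1/9$, and Takeuchi (2024) studied the threshold of message passing. In these results "nothing" means that only $o(s)$ signals can be recovered. They do not say whether a reliable list of discoveries can have $s^{0.9}$ entries, ten entries or none.

Marginal screening is a natural method in this regime. Its power for full recovery was studied by Fletcher, Rangan and Goyal (2009) and Genovese et al. (2012). Bandeira et al. (2022) showed that counting large marginal correlations attains the low-degree threshold for testing the global null. None of these results bounds what an unrestricted procedure can discover below the all-or-nothing threshold.

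In this article we determine how much "nothing" is. Following Sun and Cai (2007) and Ji and Zhao (2014), we work with the loss
$$L(\theta,\delta)=\sum_j\{\lambda(1-\theta_j)\delta_j+\theta_j(1-\delta_j)\}.\tag{2}$$
Below the threshold its Bayes risk is $s(1-o(1))$. We find the second term, with its constant. This gives the optimal number of discoveries and an explicit relation between $\lambda$ and the mFDR level.

The main difficulty is the lower bound. Discoveries come from events of polynomially small probability, which limits of the mean squared error or the mutual information do not see. We show that the residuals of two posterior draws meet at an almost deterministic angle, except with superpolynomially small probability. The likelihood ratio for one hypothesis is then a Gaussian multiplicative chaos, which we control by the inequality of Kahane (1985). The proof also uses two familiar devices: the planting argument (Achlioptas and Coja-Oghlan, 2008) and the cavity method (Talagrand, 2011).

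Section 2 specifies the model and gives the lower bound. Section 3 gives the method, the matching upper bound and the threshold for a single discovery. Section 4 evaluates the formulas, and Section 5 concludes. All proofs are in Section 6.

## 2 The Critical Rare/Weak Model and Lower Bound of mFNR

Put $\ell=\sqrt{2\log p}$ and fix $\vartheta\in(0,1)$. We assume
$$\beta_j=\theta_jU_j\ell,\qquad \theta_j\sim\mathrm{Bernoulli}(\pi_1),\qquad \pi_1=p^{-\vartheta},\qquad U_j\sim h .\tag{3}$$
Here $h$ is a fixed, compactly supported distribution with no atom at zero, and $r=\max\{u^2:u\in\operatorname{supp}h\}$. The rows of $X$ are i.i.d. $N(0,\Omega/n)$, where for fixed $\gamma\in(0,1)$, $A<\infty$ and $c_0>0$,
$$\Omega_{jj}=1,\qquad \max_j\sum_k|\Omega_{jk}|^\gamma\le A,\qquad \lambda_{\min}(\Omega)\ge c_0 .\tag{4}$$
This class contains the design class of Ji and Zhao (2014). The variables $X$, $\epsilon$, $\theta_j$ and $U_j$ are all independent. The sample size satisfies
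$$\kappa_p=\frac{n}{2s\log p}\to\kappa\in(0,\infty).\tag{5}$$
Procedures may be randomized and may use $\vartheta$, $h$ and $\Omega$. We write $L_p$ for a factor $p^{o(1)}$.

The variance of a response is asymptotically $v$, and the strength of the largest signals relative to it is $r_*$, where
$$v_p=1+EU^2/\kappa_p,\qquad v=\lim v_p,\qquad r_*=r/v .$$

**Definition 2.1.** For $x>0$ let $m(x)=\min_{y\ge0}\{xy+E(U^2-y)_+\}$. For $x\le1$, this is the part of $EU^2$ due to the strongest fraction $x$ of the signals. Set
$$F(x)=-\kappa\log\Big(1-\frac{m(x)}{\kappa v}\Big),\qquad \Gamma=\sup_{x>0}\frac{F(x)}{x}.$$
The model is *below the threshold* if $\Gamma<\vartheta$.

If $U^2\equiv r$, then $\Gamma=\kappa\log(1+r/\kappa)$, and $\Gamma=\vartheta$ is the threshold of Reeves, Xu and Zadik (2019). Theorem 3.3 confirms that for every $h$, a positive fraction of the signals can be found once $\Gamma>\vartheta$. Letting $x\to0$ gives $\Gamma\ge r_*$, so $r_*<\vartheta$ below the threshold.

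Define
$$\rho=1-\frac{(\vartheta+r_*)^2}{4r_*},\qquad \nu=\frac{\vartheta-r_*}{2r_*},\qquad \chi=\frac{\nu}{1+\nu}=\frac{\vartheta-r_*}{\vartheta+r_*}.$$
Let $W=U\ell/\sqrt{v_p}$, let $Z\sim N(0,1)$ be independent of $W$, and put
$$\Lambda(t)=Ee^{Wt-W^2/2},\qquad N_p=s\,P\{\pi_1\Lambda(W+Z)>1\}.$$

**Theorem 2.1.** *Assume (1), (3)–(5) and $\Gamma<\vartheta$. Then $N_p=L_pp^{\rho}$, and for each fixed $\lambda>0$,*
$$\inf_\delta EL(\theta,\delta)\ \ge\ s-(1-\chi+o(1))\,\lambda^{-\nu}N_p .$$

For a level $\alpha\in(0,1)$, define
$$\lambda_\alpha=\frac{1-\alpha}{\alpha}\,\chi,\qquad D_p(\alpha)=\lambda_\alpha^{-\nu}N_p .$$

**Theorem 2.2.** *Under the conditions of Theorem 2.1, every procedure with $\mathrm{mFDR}\le\alpha+o(1)$ satisfies*
$$\mathrm{ATP}\le(1+o(1))D_p(\alpha),\qquad \mathrm{mFNR}\ge\pi_1-(1+o(1))D_p(\alpha)/p .$$

For example, let $U\equiv\sqrt r$ and $r_p=r/v_p$. Mills' ratio gives
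$$D_p(\alpha)\sim\Big\{\frac{\alpha(\vartheta+r_*)}{(1-\alpha)(\vartheta-r_*)}\Big\}^{\nu}\frac{\sqrt{r_*}}{(\vartheta-r_*)\sqrt{\pi\log p}}\;p^{\,1-(\vartheta+r_p)^2/(4r_p)} .$$
Neither the exponent nor the constant depends on $\Omega$.

The lower bound of Ji and Zhao (2014) reveals all coefficients except $\beta_j$ to the statistician. That argument removes the interference and yields $r$ in place of $r_*$, so here it loses a power of $p$.

## 3 The Marginal BH Method and Upper Bound

We use only the marginal statistics
$$T_j=\sqrt n\,X_j'Y/\|Y\| .$$
First suppose that $\vartheta$ and $h$ are known. Call a sign $\sigma\in\{+1,-1\}$ *active* if $\sigma\sqrt r\in\operatorname{supp}h$. For an active sign, let $t_\sigma(\lambda)$ be the positive root of $\pi_1\Lambda(\sigma t)=\lambda$. It is unique for large $p$, because $\Lambda$ is convex and $\Lambda(0)\le1$.

**Theorem 3.1.** *Under the conditions of Theorem 2.1, reject $H_j$ when $\sigma T_j\ge t_\sigma(\lambda)$ for some active $\sigma$. Then*
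$$\mathrm{ATP}\sim\lambda^{-\nu}N_p,\qquad \mathrm{AFP}\sim\chi\lambda^{-\nu-1}N_p .$$
*This rule attains the bound of Theorem 2.1. With $\lambda=\lambda_\alpha$, it has $\mathrm{mFDR}\to\alpha$ and attains the bounds of Theorem 2.2.*

The parameters need not be estimated. The *marginal BH method* applies the procedure of Benjamini and Hochberg (1995) once to each tail:

1. Put $u_k=\bar\Phi^{-1}(\alpha k/p)$ for $1\le k\le p$, and $u_0=\infty$, where $\bar\Phi$ is the standard normal tail.
2. For each sign $\sigma$, let $\hat k_\sigma$ be the largest $k\ge0$ such that $\#\{j:\sigma T_j\ge u_k\}\ge k$.
3. Reject $H_j$ if $\sigma T_j\ge u_{\hat k_\sigma}$ for either sign.

Below, FDP is the realized proportion of false rejections.

**Theorem 3.2.** *Assume the conditions of Theorem 2.1 and $\rho>0$.*

*(i) The numbers of true and false rejections of the marginal BH method, divided by $D_p(\alpha)$, converge in $L^1$ to $1$ and $\alpha/(1-\alpha)$. In particular, its FDR and mFDR tend to $\alpha$, and it attains the bounds of Theorem 2.2.*

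*(ii) Any procedure with $\mathrm{FDP}\le\alpha+o_P(1)$ makes at most $1+o_P(1)$ times as many rejections as the marginal BH method.*

Marginal tests are usually invalid under correlation, because a null predictor inherits part of the effect of its neighbors. Ji and Zhao (2014) observed this failure numerically. Below the threshold, however, a signal reaches the cutoff only through a large deviation, and its null neighbors do so polynomially less often.

Let $r_0=(1-\sqrt{1-\vartheta})^2$, the discovery boundary of the normal means model (Donoho and Jin, 2004; Cai and Sun, 2017). Below the threshold, $\rho$ has the sign of $r_*-r_0$.

**Theorem 3.3.** *Assume (1) and (3)–(5).*

*(i) If $\Gamma<\vartheta$ and $r_*<r_0$, then $P(\beta_{\hat\jmath}\ne0)\to0$ for every index $\hat\jmath$ chosen from the data.*

*(ii) If $\Gamma>\vartheta$ or $r_*>r_0$, then $P(\beta_{\hat\jmath}\ne0)\to1$ for some $\hat\jmath$. If $\Gamma>\vartheta$, there are $c>0$ and a procedure that makes at least $cs$ true and $o(s)$ false rejections with probability tending to one.*

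Suppose that $U^2\equiv r$, and let $\mathrm{SNR}=r/\kappa$ be the ratio of signal variance to noise variance in one response. The sharp sample size for naming one relevant predictor is then
$$n=2s\log p\cdot\min\Big\{\frac{\vartheta}{\log(1+\mathrm{SNR})},\ \ (1-\sqrt{1-\vartheta})^2\Big(1+\frac1{\mathrm{SNR}}\Big)\Big\}.\tag{6}$$

## 4 Numerical Illustration

Denote the two terms of the minimum in (6) by $\kappa_{\rm all}$ and $\kappa_{\rm marg}$. The table evaluates them at $\vartheta=1/2$, where there are $p^{0.5}$ signals. The entries come from the limiting formulas and are not simulation results.

| SNR | $\kappa_{\rm marg}$ | $\kappa_{\rm all}$ | $\rho$ as $\kappa\uparrow\kappa_{\rm all}$ |
|---|---|---|---|
| 1 | 0.172 | 0.721 | 0.49 |
| 10 | 0.094 | 0.209 | 0.37 |
| 100 | 0.087 | 0.108 | 0.14 |
| 1000 | 0.086 | 0.072 | −0.13 |

At $\mathrm{SNR}=1$, reliable discoveries begin at about a quarter of the all-or-nothing sample size. Their number grows to about $p^{0.49}$ before that size is reached. The whole "nothing" phase is free of reliable discoveries only when $\kappa_{\rm all}\le\kappa_{\rm marg}$, which here requires an SNR of about 333 or more.

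## 5 Conclusion

Below the all-or-nothing threshold, the best testing procedure makes as many discoveries as in a normal means problem whose noise variance is the full variance of the response. Marginal screening attains this number to first order, and a cleaning step cannot improve it. The proofs use a Gaussian design and independent coefficients. Other designs, and the number of discoveries in the critical case $\Gamma=\vartheta$, are not treated here.

## 6 Appendix

The positive constants $c,C$ may change from line to line. A quantity is *negligible* if it is $O(p^{-a})$ for every $a$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

Put $\eta=\exp(-\sqrt{\log p})$. We write $V\approx V'$ if, for some $c>0$, $|V-V'|\le\eta^c$ w.o.p. This relation is preserved when the difference is multiplied by a power of $\log p$. The projection onto the columns of $X_B$ is denoted by $P_B$.

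Let $\Omega^\circ$ retain the entries of $\Omega$ that exceed $\eta^{1/(1-\gamma)}$ in absolute value, and let $\Delta=\Omega-\Omega^\circ$. Regard $\Omega^\circ$ as a graph, with neighborhoods $\mathcal N_j=\{k:\Omega^\circ_{jk}\ne0\}\ni j$. Condition (4) gives the following facts:

- The absolute row sums, and hence the operator norms, of $\Omega$ and $\Omega^\circ$ are at most $A$. Those of $\Delta$ are at most $A\eta$.
- $|\mathcal N_j|\le d:=A\eta^{-\gamma/(1-\gamma)}=p^{o(1)}$.
- $|\Omega_{jk}|\le1-c_0$ for $j\neq k$.

Suppose that indicators $I_j$ are jointly independent whenever their indices are at pairwise graph distance more than 4. Greedy coloring splits the indices into at most $d^4$ such classes. Bernstein's inequality in each class shows that, for fixed $\zeta>0$, w.o.p.
$$\Big|\sum_j(I_j-EI_j)\Big|\le\zeta\sum_jEI_j+d^4\log^2p .\tag{A.1}$$

Let $S$ be the support of $\beta$. Let $S_0$ consist of the elements of $S$ that have no other element of $S$ within distance 2. The proof of Theorem 2.1 needs four lemmas.

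**Lemma 6.1.** *The following hold w.o.p.*

*(a) $|S|\le2s$ and $|S\setminus S_0|\le sp^{-c}$. Also $\|\beta_B\|^2\le s\ell^2\{m(|B|/s)+p^{-c}\}$ for all nonempty $B\subset S$.*

*(b) Both $v_\beta:=1+\beta'\Omega\beta/n$ and $\|Y\|^2/n$ equal $v_p+O(\eta)$. Both $\|\epsilon\|^2/n$ and $\epsilon'Y/n$ equal $1+O(\eta)$.*

*(c) $\|X_S'X_S-\Omega_{SS}\|\le C\sqrt{s/n}=o(1)$.*

**Proof of Lemma 6.1.** The first two claims follow from (A.1), since $E|S\setminus S_0|\le sd^2\pi_1$. For any $y\ge0$,
$$\|\beta_B\|^2/\ell^2\le|B|y+\sum_j\theta_j(U_j^2-y)_+ .$$
For each value of $|B|$, take the minimizing $y$ in Definition 2.1 and apply Bernstein's inequality to the sum. This proves (a).

Next, $\beta'\Omega\beta=\|\beta\|^2+\beta'\Delta\beta+O(\ell^2|S\setminus S_0|)$, and $\|\beta\|^2/n=v_p-1+O(p^{-c})$ by Bernstein's inequality. Given $\beta$, the pairs $(Y_i,\epsilon_i)$ are i.i.d. Gaussian with variances $v_\beta$ and 1 and covariance 1. This gives (b).

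The singular values of an $n\times k$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking $t=\sqrt s$ gives (c). ∎

**Lemma 6.2.** *On an extended probability space, $\max_j|T_j-T_j^\circ|\approx0$, where $T^\circ=\Omega^\circ\beta/\sqrt{v_p}+Z^\circ$. Here $Z^\circ$ is independent of $\beta$ and has the law $N\big(0,(\Omega^\circ+A\eta I)/(1+A\eta)\big)$.*

**Proof of Lemma 6.2.** Gaussian conditioning in each row gives
$$T\mid(\beta,Y)\ \sim\ N\Big(\frac{\|Y\|}{\sqrt n\,v_\beta}\Omega\beta,\ \ \Omega-\frac{\Omega\beta\beta'\Omega}{nv_\beta}\Big).$$
We have $\|\Omega\beta\|_\infty\le C\ell$ and $\|\Delta\beta\|_\infty\le C\eta\ell$. By Lemma 6.1(b), the mean is within $C\eta\ell$ of $\Omega^\circ\beta/\sqrt{v_p}$ in every coordinate.

Add to the centered part a conditionally independent centered Gaussian vector with covariance $\Omega\beta\beta'\Omega/(nv_\beta)+A\eta I-\Delta$. This matrix is positive semidefinite, and its diagonal entries are $O(\eta)$. The sum has covariance $\Omega^\circ+A\eta I$ whatever the value of $(\beta,Y)$. Dividing it by $\sqrt{1+A\eta}$ gives $Z^\circ$. ∎

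**Lemma 6.3.** *Suppose $\Gamma<\vartheta$. If $b_1,b_2$ are independent draws from the posterior of $\beta$ given $(X,Y)$, then $(Y-Xb_1)'(Y-Xb_2)/n\approx1/v_p$.*

**Proof of Lemma 6.3.** The true $\beta$ is itself a posterior draw. It therefore suffices to show that w.o.p. one further draw $b$ satisfies $Y-Xb\notin H$, where
$$H=\{R\in\mathbb R^n:|\epsilon'R/n-1/v_p|>3\eta^{1/10}\}.$$
Let $\Pi$ be the prior and $\varphi_\omega$ the $N(0,\omega I_n)$ density. Put $\psi(y)=y-1-\log y$ and $M=(2\pi e\|Y\|^2/n)^{-n/2}$. For every $a\ne0$,
$$\varphi_\omega(a)=M\Big(\frac{\|Y\|^2}{\|a\|^2}\Big)^{n/2}\exp\Big\{-\frac n2\psi\Big(\frac{\|a\|^2}{n\omega}\Big)\Big\}.\tag{A.2}$$

*Step 1: the variance explained by a set of signals.* We claim that w.o.p., uniformly over $B\subset S_0$ with $x=|B|/s\ge\sqrt\eta$,
$$\|P_BY\|^2/\|Y\|^2\le m(x)/(\kappa v)+o(x).\tag{A.3}$$
Since $\Omega_{BB}=I+\Delta_{BB}$, Lemma 6.1(c) bounds the left side by $(1+o(1))\|T_B\|^2/n$. By Lemma 6.2,
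$$\|T_B\|\le\|\beta_B\|/\sqrt{v_p}+\|Z^\circ_B\|+\sqrt{|B|}.$$
For $k\ge\sqrt\eta\,s$, there are at most $(2es/k)^k\le e^{k\sqrt{\log p}}$ subsets of $S$ of size $k$. A chi-square bound and a union bound, conditional on $\beta$, give $\|Z_B^\circ\|^2\le C|B|\sqrt{\log p}=o(xn)$ for all these sets. Now (A.3) follows from Lemma 6.1(a) and $m(x)\le rx$.

*Step 2: the denominator of the posterior.* Let $f(Y)=\int\varphi_1(Y-Xb)\,\Pi(db)$ be the density of $Y$ given $X$. Since $E\{\varphi_{v_p}(Y)/f(Y)\}=1$, Markov's inequality gives $f(Y)\ge e^{-\eta n}\varphi_{v_p}(Y)$ w.o.p. By (A.2) and Lemma 6.1(b), $f(Y)\ge e^{-2\eta n}M$ w.o.p.

Let $\mathcal F=\sigma(\beta,X_S,\epsilon)$, which determines $Y$, $M$ and $H$. Let $\mathcal G\in\mathcal F$ be the event on which Lemma 6.1 and (A.3) hold. Let $\mathcal B$ be the set of vectors with at most $2s$ nonzero entries, each bounded by $\sqrt r\ell$. A posterior draw has marginal law $\Pi$, so it lies in $\mathcal B$ w.o.p. Hence, up to a negligible term,
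$$P(Y-Xb\in H)\le e^{2\eta n}E\Big[\frac{1_{\mathcal G}}M\int_{\mathcal B}I(b)\,\Pi(db)\Big],\tag{A.4}$$
where $I(b)=E[\varphi_1(Y-Xb)1(Y-Xb\in H)\mid\mathcal F]$. From now on we work on $\mathcal G$, with $b\in\mathcal B$ fixed.

*Step 3: integrating out the null columns.* Put
$$w=\Omega_{SS}^{-1}(\Omega b)_S,\qquad a=Y-X_Sw,\qquad \omega=1+(b'\Omega b-w'\Omega_{SS}w)/n\in[1,C].$$
Given $\mathcal F$, we have $Y-Xb\sim N(a,(\omega-1)I_n)$. Multiplying Gaussian densities gives
$$I(b)=\varphi_\omega(a)\,P\{N(a/\omega,(1-1/\omega)I_n)\in H\}.\tag{A.5}$$

Let $B=B(b)=\{j\in S_0:b_{\mathcal N_j}\ne0\}$. Let $w^\circ$ equal $\Omega^\circ b$ on $S_0$ and zero on $S\setminus S_0$. It is supported on $B$, has entries $O(\ell)$, and satisfies $\Omega^\circ_{SS}w^\circ=w^\circ$. Therefore
$$\Omega_{SS}(w-w^\circ)=(\Delta b)_S-\Delta_{SS}w^\circ+(\Omega^\circ b)_{S\setminus S_0},$$
where the last vector is extended by zeros. The right side has norm $O(\eta\sqrt n)$. By (4) and Lemma 6.1(c), so does $X_S(w-w^\circ)$. Thus
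$$\|a\|\ge\|(I-P_B)Y\|-C\eta\sqrt n,\qquad \|a-Y\|\le C\sqrt n\,\big(\sqrt{|B|/s}+\eta\big).\tag{A.6}$$

*Step 4: large $B$.* Suppose $|B|=k=xs$ with $x\ge\sqrt\eta$. By (A.3) and (A.6),
$$\|a\|^2/\|Y\|^2\ge1-m(x)/(\kappa v)-o(x).$$
Since $1-m(x)/(\kappa v)\ge1/v$, (A.2) and (A.5) give
$$I(b)/M\le\exp\{s\log p\,(F(x)+o(x))\}\le p^{(\Gamma+o(1))k}.$$
The neighborhoods $\mathcal N_j$, $j\in S_0$, are disjoint. Hence
$$\Pi(|B(b)|=k)\le e^{k\sqrt{\log p}}(d\pi_1)^k=p^{-(\vartheta-o(1))k}.$$
Because $\Gamma<\vartheta$, these $b$ contribute at most $\exp(-c\sqrt\eta\,n)$ to $M^{-1}\int I\,d\Pi$.

*Step 5: small $B$.* If $|B|<\sqrt\eta\,s$, then (A.6) gives
$$\|a\|^2/n=v_p+O(\eta^{1/4}),\qquad \epsilon'a/n=1+O(\eta^{1/4}).$$
In particular, $(\|Y\|^2/\|a\|^2)^{n/2}\le\exp(C\eta^{1/4}n)$.

If $|\omega-v_p|>\eta^{1/10}$, the value of $\psi$ in (A.2) is at least $c\eta^{1/5}$. Otherwise, under the Gaussian law in (A.5), $\epsilon'R/n$ has mean within $2\eta^{1/10}$ of $1/v_p$ and variance at most $2/n$. The probability of $H$ is then at most $2\exp(-\eta^{1/5}n/4)$. In both cases $I(b)/M\le\exp(-c\eta^{1/5}n)$.

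The right side of (A.4) is therefore at most $2\exp(2\eta n-c\sqrt\eta\,n)$, which is negligible. ∎

Lemmas 6.1–6.3 also hold, uniformly and with the same proofs, when any set of at most $d$ predictors is deleted from the model. Indeed, principal submatrices inherit (4), and $s$ changes by at most $d\pi_1$.

We next study the scalar problem, assuming $r_*<\vartheta$. Put
$$x_*=(1+\nu)\sqrt{r_*},\qquad g(y)=x_*^2-(x_*-y)_+^2,\qquad G_\sigma(t)=E\bar\Phi(t-\sigma W).$$
Then $\rho=1-x_*^2$ and $g(\sqrt{r_*})=\vartheta$. Also $g(y)<\vartheta$ for $y<\sqrt{r_*}$, and $g(y)/y$ is strictly decreasing on $(0,\infty)$.

By log-concavity, $\bar\Phi(t-w)/\bar\Phi(t)$ is nondecreasing in $t$ for $w\ge0$. Let $\bar t$ be any sequence with $\bar t=(x_*+o(1))\ell$. For fixed $y\ge0$, Mills' ratio gives
$$\bar\Phi(t-w)\le p^{g(y)+o(1)}\bar\Phi(t)\qquad\text{for all } t\le\bar t,\ w\le(y+o(1))\ell .\tag{A.7}$$

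**Lemma 6.4.** *For an active sign, $t_\sigma(\lambda)=(x_*+o(1))\ell$ and $N_\sigma:=sG_\sigma(t_\sigma(1))=L_pp^\rho$. Locally uniformly in $\lambda>0$,*
$$sG_\sigma(t_\sigma(\lambda))\sim\lambda^{-\nu}N_\sigma,\qquad p\bar\Phi(t_\sigma(\lambda))\sim\chi\lambda^{-\nu-1}N_\sigma .\tag{A.8}$$
*For an inactive sign, $\pi_1G_\sigma(t)\le p^{-c}\bar\Phi(t)$ for $t\le\bar t$. Moreover, $N_p\sim\sum_{\sigma\ \mathrm{active}}N_\sigma$, and locally uniformly in $\lambda$,*
$$pE(\pi_1\Lambda(Z)-\lambda)_+\sim(1-\chi)\lambda^{-\nu}N_p .\tag{A.9}$$

**Proof of Lemma 6.4.** Let $\sigma$ be active and $t=(x+o(1))\ell$ with $x>\sqrt{r_*}$. With $\phi$ the standard normal density, consider $G_\sigma(t)$ and
$$-G_\sigma'(t)=E\phi(t-\sigma W)=\Lambda(\sigma t)\phi(t).$$
Both integrands equal $p^{-(x-\sigma U/\sqrt v)^2+o(1)}$, uniformly in $U$. Every neighborhood of $\sigma\sqrt r$ has positive $h$-mass, so it carries a fraction $1-o(1)$ of each integral. Both integrals are thus $p^{-(x-\sqrt{r_*})^2+o(1)}$, and $\Lambda(\sigma t)=p^{2x\sqrt{r_*}-r_*+o(1)}$. This gives the orders of $t_\sigma(\lambda)$ and $N_\sigma$.

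For $t=(x_*+o(1))\ell$, the same localization and Mills' ratio show that the logarithmic derivatives of $\Lambda(\sigma t)$, $G_\sigma(t)$ and $\bar\Phi(t)$ are asymptotic to
$$\sqrt{r_*}\,\ell,\qquad-\nu\sqrt{r_*}\,\ell,\qquad-(1+\nu)\sqrt{r_*}\,\ell .$$
Integrating from $t_\sigma(1)$ to $t_\sigma(\lambda)$ gives the first relation in (A.8). The second follows from the identity $\pi_1G_\sigma'=\lambda\bar\Phi'$ at $t_\sigma(\lambda)$.

If $\sigma$ is inactive, then $\sigma W\le y\ell$ for some $y\in(0,\sqrt{r_*})$ and all large $p$. So (A.7) gives the bound on $G_\sigma$. Also $\pi_1\Lambda(\sigma t)\le p^{g(y)-\vartheta}\to0$ for $0\le t\le x_*\ell$. This half-line therefore contributes at most $sG_\sigma(x_*\ell)\le p^{\rho-c}$ to $N_p$ and to the left side of (A.9). An active half-line contributes $N_\sigma$ to the former and $sG_\sigma(t_\sigma(\lambda))-\lambda p\bar\Phi(t_\sigma(\lambda))$ to the latter. ∎

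We use the following inequality of Kahane (1985). Let $V,V^*$ be continuous centered Gaussian fields on a compact metric space with a probability measure $\mu$. Suppose that $EV(x)V(y)\le EV^*(x)V^*(y)$ for all $x,y$. Then, for every convex $\Psi$ of at most polynomial growth,
$$E\Psi\Big(\int e^{V-EV^2/2}d\mu\Big)\le E\Psi\Big(\int e^{V^*-EV^{*2}/2}d\mu\Big).$$

**Proof of Theorem 2.1.** Since $EL=s-(\mathrm{ATP}-\lambda\,\mathrm{AFP})$, we must bound the sum over $j$ of
$$\mathcal R_j=\pi_1E(\delta_j\mid\theta_j=1)-\lambda(1-\pi_1)E(\delta_j\mid\theta_j=0).$$
All estimates below are uniform in $j$ and in the procedure.

*Step 1: removing the neighbors.* Let $\mathcal I=\mathcal N_j\setminus\{j\}$, $J=\mathcal N_j^c$ and
$$\tilde Y=Y-X_{\mathcal I}\beta_{\mathcal I}=X_J\beta_J+X_j\beta_j+\epsilon .$$
Given $(X_J,X_j)$, the pair $(X_{\mathcal I},\beta_{\mathcal I})$ is independent of $(\tilde Y,\theta_j)$. By averaging over it, we may take $\delta_j$ to be a $[0,1]$-valued function of $(X_J,X_j,\tilde Y)$.

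Write $X_j=X_j^\circ+\sqrt{(1-\tau)/n}\,\xi$, where $X_j^\circ=E(X_j\mid X_J)$ and $\xi\sim N(0,I_n)$ is independent of $X_J$. Then $X_j^\circ\sim N(0,\tau I_n/n)$, with $\tau=\Omega_{jJ}\Omega_{JJ}^{-1}\Omega_{Jj}\le C\eta^2$.

*Step 2: the likelihood ratio.* Let $u=U_j\ell$, $R=\tilde Y-X_J\beta_J$ and $\bar R=R/\|R\|$. Let $P_i$ be the law of $(u,\beta_J,X_J,\xi,\tilde Y)$ given $\theta_j=i$. Then
$$dP_1/dP_0=\exp(uX_j'R-u^2\|X_j\|^2/2).$$
Under $P_1$ we have $R=uX_j+\epsilon$. Gaussian tail bounds give $\|X_j\|^2\approx1$ and $\|R\|^2/n\approx1$, and w.o.p.
$$|\xi'R|\le C\sqrt n\log p,\qquad |R'X_j^{\circ}|\le C\eta\log p .$$
Hence $\log(dP_1/dP_0)\approx u\xi'\bar R-u^2/2$ under $P_1$. Put
$$\mathcal L=E_0\big[\exp(u\xi'\bar R-u^2/2)\mid X_J,\xi,\tilde Y\big].$$
Up to negligible terms, $E_1\delta_j\le(1+o(1))E_0(\delta_j\mathcal L)$, and so
$$\mathcal R_j\le(1+o(1))\,E_0\Psi(\mathcal L),\qquad \Psi(x)=(\pi_1x-\lambda')_+,$$
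for a deterministic $\lambda'=\lambda-o(1)$.

*Step 3: Gaussian comparison.* Under $P_0$, the pair $(X_J,\tilde Y)$ follows the regression model with the predictors in $\mathcal N_j$ deleted, and $u$ and $\xi$ are independent of that model. Draw $K=\lceil p^{a}\rceil$ independent samples from its posterior, where $a$ is a large constant. Let $\bar R_1,\dots,\bar R_K$ be their normalized residuals, and put
$$\mathcal L_K=\frac1K\sum_{i=1}^KE_u\exp(u\xi'\bar R_i-u^2/2).$$
Jensen's inequality gives $E_0\Psi(\mathcal L)\le E_0\Psi(\mathcal L_K)$.

Let $q=1/v_p$. Each unnormalized residual is marginally $N(0,I_n)$. By Lemma 6.3 and a union bound, w.o.p. $|\bar R_i'\bar R_k-q|\le\eta^c$ for all $i\ne k$. The complementary event contributes at most its probability, because $E_\xi\mathcal L_K=1$.

Fix residuals in the good event. The field $V(u,i)=u\xi'\bar R_i$ has covariance at most that of
$$V^*(u,i)=u\big(\sqrt q\,Z+\sqrt{1-q}\,Z_i\big)+\varsigma Z_0,\qquad\varsigma^2=r\ell^2\eta^c,$$
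where $Z,Z_0,\dots,Z_K$ are independent standard normal variables. By Kahane's inequality,
$$E_\xi\Psi(\mathcal L_K)\le E\Psi\Big(e^{\varsigma Z_0-\varsigma^2/2}\,\frac1K\sum_{i=1}^KE_u\,e^{u(\sqrt qZ+\sqrt{1-q}Z_i)-u^2/2}\Big).$$

Given $Z$, the $K$ summands are i.i.d. with mean $\Lambda(Z)$. Their unconditional second moment is at most $e^{r\ell^2}=p^{2r}$. Since $\Psi$ is 1-Lipschitz, replacing their average by $\Lambda(Z)$ costs at most $p^{r-a/2}$. The factor $e^{\varsigma Z_0-\varsigma^2/2}$ is at most $1+o(1)$ when $Z_0\le\log p$. The event $Z_0>\log p$ contributes at most $\bar\Phi(\log p-\varsigma)$, which is negligible.

Summing over $j$, we obtain
$$\mathrm{ATP}-\lambda\,\mathrm{AFP}\le(1+o(1))\,pE\big(\pi_1\Lambda(Z)-\lambda+o(1)\big)_++O(p^{1+r-a/2}).$$
Choose $a$ with $1+r-a/2<\rho$. Lemma 6.4 then gives
$$\mathrm{ATP}-\lambda\,\mathrm{AFP}\le(1-\chi+o(1))\lambda^{-\nu}N_p,\tag{A.10}$$
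which is the claim. ∎

**Proof of Theorem 2.2.** The mFDR constraint gives $\lambda_\alpha\mathrm{AFP}\le(\chi+o(1))\mathrm{ATP}$. Inserting this in (A.10) with $\lambda=\lambda_\alpha$ bounds ATP. For the second claim,
$$\pi_1-\mathrm{mFNR}=\frac{\mathrm{ATP}-\pi_1(\mathrm{ATP}+\mathrm{AFP})}{p-\mathrm{ATP}-\mathrm{AFP}}=(1+o(1))\frac{\mathrm{ATP}}p .\qquad∎$$

For the upper bounds we need one more lemma. For $i=0,1$, let $C_{i,\sigma}(t)=\#\{j:\theta_j=i,\ \sigma T_j\ge t\}$.

**Lemma 6.5.** *Suppose $r_*<\vartheta$. Put $\mu_0(t)=p\bar\Phi(t)$ and $\mu_1(t)=sG_\sigma(t)$. Uniformly in $t\le\bar t$,*
$$|EC_{i,\sigma}(t)-\mu_i(t)|=o(\mu_0(t)+\mu_1(t)).$$
*If $\rho>0$, then for fixed $\zeta>0$ the event $|C_{i,\sigma}(t)-\mu_i(t)|\le\zeta(\mu_0(t)+\mu_1(t))$ holds w.o.p., uniformly in $t\le\bar t$.*

**Proof of Lemma 6.5.** In this range the logarithmic derivatives of $\mu_0$ and $\mu_1$ are $O(\ell)$. Shifting $t$ by $\eta^c$ therefore changes them by a factor $1+o(1)$. By Lemma 6.2 we may replace $T$ with $T^\circ$.

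With probability $1-o(1)$, the set $\mathcal N_j$ contains no signal, and then $T_j^\circ\sim N(0,1)$. With probability $\pi_1(1-o(1))$, its only signal is $j$, and then $T_j^\circ$ has the law of $W+Z$. These two cases give the main terms. By (A.7), each remaining case contributes at most $p^{-c}\bar\Phi(t)$ to $P(\sigma T_j^\circ\ge t)$:

- A single signal other than $j$ has probability at most $d\pi_1$, and $g((1-c_0)\sqrt{r_*})<\vartheta$.
- For fixed $k\ge2$, exactly $k$ signals have probability at most $(d\pi_1)^k$, and $g(k\sqrt{r_*})<k\vartheta$.
- For a fixed integer $k_0>x_*^2/\vartheta$, at least $k_0$ signals have probability at most $(d\pi_1)^{k_0}\le p^{-c}\bar\Phi(\bar t)$.

This proves the first claim. The pairs $(\theta_j,T_j^\circ)$ are independent at pairwise distance more than 2, and $\mu_0(t)\ge p^{\rho-o(1)}$. The second claim now follows from (A.1). ∎

**Proof of Theorem 3.1.** Apply Lemma 6.5 at $t_\sigma(\lambda)$, use (A.8), and sum over the active signs. The ratio $\mathrm{AFP}/\mathrm{ATP}$ tends to $\chi/\lambda$, which equals $\alpha/(1-\alpha)$ at $\lambda=\lambda_\alpha$. ∎

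**Proof of Theorem 3.2.** (i) Put $Q_\sigma(t)=\pi_1G_\sigma(t)/\bar\Phi(t)$. By Lemma 6.5 and a union bound, w.o.p. the ratio
$$\frac{\#\{j:\sigma T_j\ge u_k\}}{\alpha k\,(1+Q_\sigma(u_k))}$$
is within any prescribed distance of 1 for all $k$ with $u_k\le\bar t$.

Let $\sigma$ be inactive, and take $\bar t=u_{k_1}$ with $k_1=\lceil N_p/\log p\rceil$. Since $Q_\sigma\le p^{-c}$ in this range, $\hat k_\sigma<k_1=o(N_p)$ w.o.p.

Let $\sigma$ be active, and take $\bar t=t_\sigma(2\lambda_\alpha)$. By (A.8), $Q_\sigma(t_\sigma(\lambda))\to\lambda/\chi$, and by definition $\alpha(1+\lambda_\alpha/\chi)=1$. Splitting $G_\sigma$ according to the sign of $\sigma W$ shows that $Q_\sigma(t')\le Q_\sigma(t)+\pi_1$ for $t'\le t$.

Fix a small $\zeta>0$. W.o.p., the inequality defining $\hat k_\sigma$ fails whenever $u_k\le t_\sigma(\lambda_\alpha-\zeta)$. It holds whenever $u_k\in[t_\sigma(\lambda_\alpha+\zeta/2),t_\sigma(\lambda_\alpha+\zeta)]$. Such a $k$ exists by (A.8), since $N_\sigma\to\infty$. Therefore, w.o.p.,
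$$t_\sigma(\lambda_\alpha-\zeta)\le u_{\hat k_\sigma}\le t_\sigma(\lambda_\alpha+\zeta).$$
Apply Lemma 6.5 and (A.8) at the two endpoints. The total numbers of true and false rejections are w.o.p. within a factor $1+O(\zeta)$ of $D_p(\alpha)$ and $\alpha D_p(\alpha)/(1-\alpha)$. Both numbers are at most $p$, so convergence in $L^1$ follows.

(ii) Fix $\zeta>0$ and put $k=\lceil(1+\zeta)D_p(\alpha)/(1-\alpha)\rceil$. Let $\mathcal E$ be the event that the given procedure makes at least $k$ rejections. Form a new procedure that keeps a uniformly random $k$ of these rejections on $\mathcal E$, and uses the marginal BH method off $\mathcal E$. Applying (A.10) to it and using (i), we get
$$k\,E\big[\{1-(1+\lambda_\alpha)\mathrm{FDP}\}1_{\mathcal E}\big]\le(1-\chi)D_p(\alpha)\{P(\mathcal E)+o(1)\}.$$
Since $1-(1+\lambda_\alpha)\alpha=(1-\alpha)(1-\chi)$, the left side is at least $(1+\zeta)(1-\chi)D_p(\alpha)\{P(\mathcal E)-o(1)\}$. Hence $P(\mathcal E)\to0$. ∎

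**Proof of Theorem 3.3.** (i) Here $N_p\to0$. Applying (A.10) to the rule that rejects only $H_{\hat\jmath}$ gives $P(\beta_{\hat\jmath}\ne0)\le\lambda+o(1)$ for every $\lambda>0$.

(ii) Keeping a fraction $f$ of the rows and rescaling gives the same model, with $\kappa$, $U^2$, $\Gamma$ and $r_*$ multiplied by $f$.

Suppose first that $\Gamma\le\vartheta$ and $r_*>r_0$. After discarding a small fraction of the rows, Theorem 3.2 applies. Let $\alpha\to0$ slowly enough and take a random one of the rejected indices.

Now suppose $\Gamma>\vartheta$. We use a standard best-subset bound, followed by cleaning on held-out rows as in Wasserman and Roeder (2009). Hold out a fraction of the rows so small that $\Gamma>\vartheta$ for the rest, and keep the same notation for the rest.

Choose $x\in(0,1)$ and $y$ with $e^{-F(x)/\kappa}<y<e^{-\vartheta x/\kappa}$. Let $\hat B$ minimize $\|(I-P_B)Y\|$ over sets of size $k=\lfloor xs\rfloor$. Comparison with the set of the $k$ largest signals gives
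$$\|(I-P_{\hat B})Y\|^2/\|Y\|^2\le e^{-F(x)/\kappa}+o_P(1).$$

Given $\beta$ and a fixed $B$, write $Y=X_Bw_B+Y^B$ with $w_B=\Omega_{BB}^{-1}(\Omega\beta)_B$. The vector $Y^B$ is isotropic Gaussian and independent of $X_B$. Hence $\|(I-P_B)Y\|^2/\|Y^B\|^2$ has the $\mathrm{Beta}((n-k)/2,k/2)$ law, and it is below $y$ with probability at most $y^{n/2}e^{o(n)}$.

There are $\exp\{n\vartheta x/(2\kappa)+o(n)\}$ sets $B$. With probability tending to one, all these ratios therefore exceed $y$. By a chi-square union bound, also $\|X_Bw_B\|\le C\|(\Omega\beta)_B\|$ for all $B$. It follows that $\|Y^{\hat B}\|\le(1-c)\|Y\|$, and so $\|(\Omega\beta)_{\hat B}\|\ge c\sqrt n$.

Let $\mathcal U=\bigcup_{j\in\hat B}\mathcal N_j$, so that $|\mathcal U|\le ds$. We have
$$\|(\Omega\beta)_{\hat B}\|\le A\|\beta_{\mathcal U}\|+A\eta\|\beta\| .$$
Thus, for some $c_1>0$, the set $\mathcal U$ contains at least $c_1s$ signals with $|U_j|\ge c_1$.

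By Lemma 6.2, the marginal statistics of the held-out rows satisfy $\tilde T=c_2\Omega^\circ\beta+Z^\circ+o(\ell)$ in every coordinate. Here $c_2>0$ is a constant and $Z^\circ$ is independent of $(\beta,\mathcal U)$. For $j\in\mathcal U$, reject $H_j$ if
$$|\tilde T_j|=\max_{i\in\mathcal N_j}|\tilde T_i|\ge c_1c_2\ell/2 .$$

Call $j$ regular if at most one signal lies within distance 2 of it and $\max_{i\in\mathcal N_j}|Z_i^\circ|\le(\log p)^{1/3}$. The expected number of irregular indices in $\mathcal U$ is at most
$$pd^4\pi_1^2+2sd^2\exp\{-(\log p)^{2/3}/2\}=o(s).$$
The off-diagonal entries of $\Omega$ are at most $1-c_0$ in absolute value. So every regular signal in $\mathcal U$ with $|U_j|\ge c_1$ is rejected, and no regular null is rejected. With probability tending to one there are thus at least $c_1s/2$ true and $o(s)$ false rejections. A random one of the rejected indices serves as $\hat\jmath$. ∎
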